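# Learning regular expressions of bounded nesting depth from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a limit on the nesting depth of parentheses suffices to make the 1-unambiguous regular expressions identifiable from positive data. No restriction is needed on their length, on repeated letters, or on what is starred. For depth $d$, an alphabet of $m$ letters and a target with $s$ letter occurrences, a characteristic sample of total size $(cm)^{d+1}s^4\log s$ suffices, where $c$ is a constant, and $m^{d+1}$ words can be necessary. For fixed $m$ and $d$, the learner runs in polynomial time, of a degree that depends on neither.

*Keywords:* Regular expressions; Nesting depth; Identification in the limit; Characteristic samples

## 1. Introduction

Regular expressions inferred from examples are meant to be read, so work on their inference has concentrated on expressions of a simple shape. Some restriction is also unavoidable. By Gold's theorem [12], no class containing all finite languages and an infinite one is identifiable from positive data. This rules out even the 1-unambiguous expressions [9] required in XML, see [5].

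Fernau [10] obtained an identifiable class $\mathcal{SL}$ by allowing stars on single letters only and by requiring the alternatives of a union to be left-aligned. He wants two things of the output: it should be 1-unambiguous, and its parentheses should not be nested too deeply. For the second purpose, he proposes a user-defined limit on the nesting depth, met by writing out common prefixes repeatedly [10, Section 5.4.2]. This changes only the presentation of the learned language, and in general it gives up 1-unambiguity.

Now consider the two chains with which he explains why $\mathcal{SL}$ cannot simply be enlarged, namely $\{a,\dots,a^n\}$ and $\{ab,\dots,(ab)^n\}$. Written 1-unambiguously, they read
$$a(\lambda|a(\lambda|a(\lambda|\cdots)))\qquad\text{and}\qquad ab(\lambda|ab(\lambda|ab(\lambda|\cdots))),$$
and their nesting grows with $n$. This suggests a question that does not seem to have been raised:

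> If we insist on 1-unambiguity and on a nesting limit at the same time, is any other restriction needed for learning?

The answer is no. Let $\mathcal D_d$ be the class of languages of 1-unambiguous expressions of nesting depth at most $d$, over an alphabet of $m$ letters. We prove the following.

1. $\mathcal D_d$ is identifiable from positive data. A target expression with $s$ letter occurrences has a characteristic sample of total size $(cm)^{d+1}s^4\log s$. The learned expression is 1-unambiguous, respects the nesting limit, and is no larger than the target.
2. Every learner needs $m^{d+1}$ words for some target with $s=(d+1)m$. So the exponential part of the bound is optimal up to the value of $c$.
3. If the nesting limit may grow with the size of the expression, however slowly, identifiability is lost.

Arbitrary words, unions and further loops may be starred in these classes. They therefore also meet the request in [10, Section 8] for a learnable class with stars on longer strings.

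The closest earlier result is that of Bex, Gelade, Neven and Vansummeren [5]. They identify, by enumeration, the 1-unambiguous expressions in which each letter occurs at most $k$ times. Efficient learners for $k=1$ are given in [6,11]. Over a fixed alphabet, these classes are finite, because the parameter bounds the size of the expression. In contrast, $\mathcal D_1$ already contains $(w)^*$ for every word $w$, and $b^*(ab^*ab^*\cdots ab^*)^*$ lies in $\mathcal D_2$ for any number of $a$'s. Other learners for restricted expressions rely on representative examples [7] or on queries [15].

Several of our tools are known. We access the sample only through shortest completions of prefixes, which are the *correction queries* of [4]. These were used for reversible languages in [19] and related to text learning in [20]. Turning the answers to queries into a teaching sample is an idea of Goldman and Mathias [13]. We separate states as Angluin does [3], and we use perfect hash families [18]. Identifiability without any bounds can also be deduced from closure theorems for finite elasticity [17], as we show in Section 6. The new ingredient is an alignment that is computed from the language alone. In it, $d+1$ correct choices lead to any given letter of the unknown expression, whatever is chosen elsewhere.

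*Organization of the paper.* Section 2 fixes notation. Section 3 introduces the alignment, and Section 4 builds the learner on it. The main results are proved in Section 5. Section 6 treats inputs from outside the target class, Section 7 comments on DTDs, and Section 8 lists open questions.

## 2. Preliminaries

Throughout, $\Sigma$ is an ordered alphabet with $m$ letters and $\lambda$ is the empty word. Targets and samples are non-empty. For a language $M$, let $\mathrm{Pref}(M)$ be the set of prefixes of its words, and $\mathrm{first}(M)$ the set of their first letters. The languages $u^{-1}M=\{v\mid uv\in M\}$ are the *residuals* of $M$. The symbol $c$ stands for an absolute constant, not always the same.

### 2.1. Learning from positive samples

A *sample* is a finite language $S$, and its *total size* is $\|S\|=\sum_{w\in S}(|w|+1)$. A *text* for $L$ is an infinite sequence listing exactly the words of $L$. A learner *identifies* $L$ if its hypotheses on every text for $L$ are eventually constant and describe $L$.

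Our main learner is set-driven, that is, it maps samples to hypotheses. A finite set $\chi\subseteq L$ is a *characteristic sample* for $L$ if the learner returns one fixed description of $L$ on every sample $S$ with $\chi\subseteq S\subseteq L$. Its existence implies that $L$ is identified. Following [14], we measure efficiency by the running time and by $\|\chi\|$.

### 2.2. Expressions and their diagrams

An *expression* is a union $T_1|\cdots|T_r$ of $r\ge1$ terms. A *term* is a sequence of factors; the empty term is written $\lambda$. A *factor* is a letter or a *group*, which has the form $(E)$ or $(E)^*$ for an expression $E$. We read $a^*$ as $(a)^*$, a convention that changes depths by at most one.

The *nesting depth* is the largest number of groups nested in one another. Occurrences of letters are *positions*, and their number is the *size*. A part of an expression is *nullable* if its language contains $\lambda$.

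We use a variant of the textbook automaton with $\lambda$-arcs, which we call the *diagram* of $E$. Its nodes are called *gaps*. There are a start gap and an end gap, and each term with $n$ factors has $n+1$ gaps of its own, before, between and behind its factors. A factor between the gaps $g$ and $g'$ contributes arcs as follows.

- A letter gives an arc from $g$ to $g'$ with that label. We identify this arc with the position.
- A group $(T_1|\cdots|T_r)$ gives $\lambda$-arcs from $g$ to the first gap of each $T_i$, and from the last gap of each $T_i$ to $g'$.
- A group $(T_1|\cdots|T_r)^*$ gives $\lambda$-arcs from $g$ to the first gap of each $T_i$, from the last gap of each $T_i$ back to $g$ (*return arcs*), and from $g$ to $g'$.

The whole expression is treated like an unstarred group between start and end. A word *leads to* $g$ if it is spelled by a path from the start to $g$. Let $K_g$ be the set of words spelled by paths from $g$ to the end, and let $\tau(g)$ be the length of a shortest such word.

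The expression is *1-unambiguous* if there is no gap from which two different positions with the same letter can be reached by $\lambda$-paths. This restates the usual condition that the Glushkov automaton be deterministic [9]. In that case, all paths from the start that spell the same word use the same sequence of positions. Let $L=L(E)$, and let $g$ be the gap behind the position on which the last letter of a non-empty $u\in\mathrm{Pref}(L)$ is read. Then
$$u^{-1}L=K_g. \tag{1}$$

**Definition 1.** $\mathcal D_d$ is the class of languages over $\Sigma$ described by 1-unambiguous expressions of nesting depth at most $d$.

Every non-empty 1-unambiguous language lies in some $\mathcal D_d$.

## 3. Heights and alignment

In [10], sample words are aligned along blocks of equal letters. Blocks do not reveal loops with longer bodies, so we use another feature of a prefix: its distance from acceptance.

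Let $M$ be any language and $u\in\mathrm{Pref}(M)$. The *least completion* $\mathrm{lc}_M(u)$ is the lexicographically first among the shortest words of $u^{-1}M$. Its length is the *height* $\ell(u)$. For $u\notin\mathrm{Pref}(M)$, the least completion is undefined.

For a non-decreasing sequence $\gamma$ of natural numbers, let $\gamma\lhd t$ be obtained by deleting all entries greater than $t$ and then appending $t$. Observe that
$$(\gamma\lhd t)\lhd t'=\gamma\lhd t'\qquad\text{if } t>t'. \tag{2}$$

**Definition 2** (*columns*). The *column* of a prefix is given by
$$\mathrm{col}(\lambda)=(\ell(\lambda)),\qquad \mathrm{col}(ua)=\mathrm{col}(u)\lhd\ell(ua).$$

Thus $\mathrm{col}(u)$ has one entry for each prefix $u'$ of $u$ such that no longer prefix of $u$ has a smaller height than $u'$.

**Example 1.** Take the sample $\{af,\ abef,\ abcdef,\ abebef\}$ from the language of $a(b(cd)^*e)^*f$. We put each letter into the column of the prefix that it ends.

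| (1) | (1,2) | (1,2,3) | (1,2,2) | (1,1) | (1,1,2) | (1,1,1) | (0) |
|---|---|---|---|---|---|---|---|
| $a$ | | | | | | | $f$ |
| $a$ | $b$ | | | $e$ | | | $f$ |
| $a$ | $b$ | $c$ | $d$ | $e$ | | | $f$ |
| $a$ | $b$ | | | $e$ | $b$ | $e$ | $f$ |

Passes through a loop lengthen the column. They are forgotten once the height drops below that of the loop, and the words then line up again.

We order columns by padding them with $\infty$ and comparing lexicographically.

**Lemma 1.** *We always have $\gamma\lhd t<\gamma$. In particular, no column occurs twice along a word.*

**Proof.** The first entry of the padded sequence that exceeds $t$ is replaced by $t$, and the entries before it are kept. □

## 4. The learning algorithm in detail

Fix $d\ge1$. The first two procedures below are defined for an arbitrary language $M$. They consult $M$ only by asking for least completions, which also decide membership in $M$ and in $\mathrm{Pref}(M)$. All unspecified choices are made in a fixed order.

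### 4.1. Tours

A *strategy* is a partial map $\sigma$ from columns of length at most $d+1$ to letters. Its *tour* in $M$ is built from $u=\lambda$ by repeatedly applying the first of these rules that fits.

1. If $a=\sigma(\mathrm{col}(u))$ is defined and $ua\in\mathrm{Pref}(M)$, append $a$.
2. If $u\notin M$, append the first letter of $\mathrm{lc}_M(u)$.
3. Stop.

**Lemma 2.** *All columns along a tour have length at most $d+2$, and every tour stops in a word of $M$.*

**Proof.** Rule 1 applies only to columns of length at most $d+1$ and adds at most one entry. Rule 2 lowers the height, so it deletes at least one entry before appending one. By Lemma 1, the columns therefore form a strictly decreasing sequence in the well-ordered set $(\mathbb N\cup\{\infty\})^{d+2}$. So Rule 3 is reached, and this happens only when $u\in M$. □

### 4.2. Exploring the sample

Naor, Schulman and Srinivasan [18] construct, for $n>k$, a family of $e^kk^{O(\log k)}\log n$ maps from an $n$-element set to $\{1,\dots,k\}$ such that every $k$-element subset is mapped injectively by some member. The construction takes time $2^{O(k)}n^{O(1)}$.

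Apply this to a finite set $C$ of columns with $k=d+1$, and compose with all maps $\{1,\dots,k\}\to\Sigma$. If $|C|\le k$, simply take all maps $C\to\Sigma$. We obtain a family $U(C)$ with
$$|U(C)|\le (cm)^{d+1}\log(|C|+1) \tag{3}$$
such that every assignment of letters to at most $d+1$ columns of $C$ extends to a member of $U(C)$.

**Algorithm 1.** `explore`$(M)$

1. Set $P=\{\lambda\}$.
2. Repeat $d+1$ times:
   - let $C$ be the set of columns of length at most $d+1$ of the words in $P$;
   - for each $\sigma\in U(C)$, add all prefixes of the tour of $\sigma$ to $P$.
3. Return $P$.

### 4.3. Building the hypothesis

The next procedure is essentially Angluin's [3]. For a set $Z$ of words, put $\mathrm{row}(u)=\{z\in Z\mid uz\in M\}$. A formal element $\bot$, with $\bot a=\bot$ and $\mathrm{row}(\bot)=\emptyset$, stands for the trap state.

**Algorithm 2.** `separate`$(M,P)$

1. Set $Z=\{\lambda\}$.
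2. While there are $u,u'\in P\cup\{\bot\}$ and $a\in\Sigma$ with $\mathrm{row}(u)=\mathrm{row}(u')$ and some $z\in\mathrm{row}(ua)\setminus\mathrm{row}(u'a)$, add $az$ to $Z$.
3. Return the DFA whose states are the rows of $P\cup\{\bot\}$. Its initial state is $\mathrm{row}(\lambda)$, its final states are the rows containing $\lambda$, and $a$ takes $\mathrm{row}(u)$ to $\mathrm{row}(ua)$. Fail if some $\mathrm{row}(ua)$ is not a state.

Each pass of Step 2 increases the number of distinct rows of $P\cup\{\bot\}$, so the procedure terminates.

**Algorithm 3.** $\mathcal D_d$-`infer`$(S)$

1. Compute $P=$ `explore`$(S)$ and $A=$ `separate`$(S,P)$.
2. If $A$ exists and $S\subseteq L(A)$, use Lemma 6 below to look for a 1-unambiguous expression for $L(A)$ of depth at most $d$ and size at most $\|S\|$. If one is found, output it.
3. Otherwise, output $(a_1|\cdots|a_m)^*$, where $\Sigma=\{a_1,\dots,a_m\}$.

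## 5. The language classes $\mathcal D_d$

### 5.1. Tours in a shallow expression

In this subsection, $E$ is 1-unambiguous, of depth at most $d$ and size at most $s$, where $s\ge 2$. Heights, columns and tours refer to $L=L(E)$. A shortest path repeats no position, so all heights are at most $s$.

The first lemma is the heart of the argument. It makes no assumption on what the strategy does outside the listed columns.

**Lemma 3** (*Steering Lemma*). *For every position $x$ of $E$, there are $1\le j\le d+1$, distinct columns $\gamma_1=\mathrm{col}(\lambda),\gamma_2,\dots,\gamma_j$ of length at most $d+1$, and letters $b_1,\dots,b_j$ with the following property. Let $r\le j$, and let $\sigma$ be a strategy with $\sigma(\gamma_i)=b_i$ for all $i\le r$.*

- *If $r<j$, the tour of $\sigma$ has a prefix with column $\gamma_{r+1}$.*
- *If $r=j$, the tour of $\sigma$ reads a letter on position $x$.*

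**Proof.** Let $T_0,\dots,T_e$, with $e\le d$, be the terms containing $x$, outermost first. For $i<e$, let $G_i$ be the part of $T_i$ to the left of the group containing $x$. Let $G_e$ be the part of $T_e$ up to and including $x$. Let $H_1,\dots,H_j$ be those $G_i$ that are not nullable, in the same order. Then $H_j=G_e$.

Let $g_0$ be the start gap, let $g_i$ be the gap at the right end of $H_i$, and put $t_i=\tau(g_i)$. From $g_{i-1}$, a $\lambda$-path reaches the left end of $H_i$ by entering groups and crossing the omitted nullable parts. Hence some position $y_i$ of $H_i$ can be reached from $g_{i-1}$ by a $\lambda$-path. Let $b_i$ be its letter. Define
$$\gamma_1=(t_0),\qquad \gamma_{i+1}=\gamma_i\lhd t_i\quad(1\le i\le j).$$
The column $\gamma_i$ has length at most $i$, and these columns are distinct by Lemma 1.

Let $w\in L$ be the tour of $\sigma$, and fix an accepting path for $w$. We show by induction on $i\le r$ that $w$ has a prefix $u_i$ which leads to $g_i$ and has column $\gamma_{i+1}$. For $i=0$, take $u_0=\lambda$.

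Let $1\le i\le r$ and $u=u_{i-1}$. Since $u$ leads to $g_{i-1}$, some path spelling $ub_i$ ends with $y_i$. So $ub_i\in\mathrm{Pref}(L)$, and Rule 1 appends $b_i$. By 1-unambiguity, the fixed path reads this letter on $y_i$ as well.

Every path from inside $H_i$ to the end leaves $H_i$ through $g_i$. Let $v'$ be the word that the fixed path spells from this traversal of $y_i$ on, until it next reaches $g_i$. Consider a non-empty prefix $v$ of $v'$. Its last letter is read inside $H_i$; let $g$ be the gap behind that position. By (1),
$$\ell(uv)=\tau(g)=\delta+t_i,$$
where $\delta$ is the least number of letters on a path from $g$ to $g_i$. Thus $\ell(uv)\ge t_i$, and equality implies that $uv$ leads to $g_i$. Equality holds for $v=v'$.

Let $v$ be the shortest non-empty prefix of $v'$ with equality, and put $u_i=uv$. All prefixes strictly between $u$ and $u_i$ have height greater than $t_i$. By (2), $\mathrm{col}(u_i)=\gamma_i\lhd t_i=\gamma_{i+1}$. This completes the induction.

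Finally, if $r=j$, the fixed path runs from $y_j$ to $g_j$ inside $H_j$. The last factor of $H_j$ is $x$, so the path traverses $x$. □

**Lemma 4.** *Every tour in $L$ has length at most $4^ds$.*

**Proof.** Fix an accepting path for the tour in which no pass through the body of a starred group spells $\lambda$; such passes can be cut out. We show that each position $x$ is traversed at most $4^d$ times.

Let $X_1,\dots,X_e$, with $e\le d$, be the starred groups containing $x$. To a traversal of $x$, assign the vector $(r_1,\dots,r_e)$, where $r_i$ counts the passes through the body of $X_i$ completed since the path last arrived at $X_i$ from outside.

Different traversals get different vectors. Indeed, between two traversals the path uses a return arc of some $X_i$. Take the outermost such group. The path does not leave it in between, so its counter increases.

Now consider one traversal, and let $u$ be the prefix that it ends. The $r_1+\dots+r_e$ completed passes spell non-empty, non-overlapping subwords of $u$. So they begin at distinct proper prefixes of $u$. Let $u'$ be the prefix at which such a pass through $X_i$ begins, and let $g$ be the gap in front of $X_i$. As $u'$ leads to $g$, we have $\ell(u')\le\tau(g)$. Every longer prefix of $u$ ends on a position inside $X_i$. All paths from there to the end visit $g$, so by (1) such a prefix has height at least $\tau(g)$.

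Hence each of these prefixes $u'$ contributes an entry to $\mathrm{col}(u)$, and so does $u$ itself. Lemma 2 gives $r_1+\dots+r_e\le d+1$. The number of such vectors is at most $\binom{2d+1}{d}\le4^d$. □

**Lemma 5.** *The set $P=$ `explore`$(L)$ has at most $(cm)^{d+1}s\log s$ elements, and `separate`$(L,P)$ returns a DFA for $L$. The final set $Z$ has at most $s+2$ words, each of length at most $s+1$.*

**Proof.** Since heights are at most $s$, we have $|C|\le(s+2)^{d+1}$ in every round. By (3) and Lemma 4,
$$|P|\le(d+1)\cdot(cm)^{d+1}\log\big((s+2)^{d+1}+1\big)\cdot(4^ds+1),$$
which has the claimed form for a larger $c$.

Fix a position $x$ and take the columns from Lemma 3. In the first round, $\gamma_1\in C$. If $\gamma_1,\dots,\gamma_r\in C$ in round $r$, some strategy in $U(C)$ maps them to $b_1,\dots,b_r$. For $r<j$, its tour puts $\gamma_{r+1}$ into the next set $C$. For $r=j$, its tour uses $x$. So every position is used by some tour. By (1), every non-empty residual of $L$ equals $u^{-1}L$ for some $u\in P$. The empty language is represented by $\bot$.

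Rows are intersections of residuals with $Z$. Consequently, Step 3 of `separate` does not fail. When Step 2 ends, any two represented languages that agree on $Z$ still agree on $Z$ after taking the residual by a letter. Since $\lambda\in Z$, induction on the length of words shows that they are equal. So states correspond to residuals, and the DFA accepts $L$.

By (1), there are at most $s+2$ represented languages. Hence Step 2 makes at most $s+1$ passes. Each adds one word, which is one letter longer than an earlier word of $Z$. □

### 5.2. From automata back to expressions

General conversions of automata into expressions respect neither size nor depth. We use a dynamic program instead. Its first step is the star normal form of Brüggemann-Klein [8].

**Lemma 6.** *Given an $n$-state DFA for a language $L\neq\emptyset$ and numbers $d$ and $b$, one can decide in time $2^{O(m)}(n+d+b)^{O(1)}$ whether $L$ has a 1-unambiguous expression of depth at most $d$ and size at most $b$. If so, one can find such an expression of least size, chosen independently of $b$.*

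**Proof.** *Normal form.* Call an expression *normal* if no term of a starred group is nullable. Suppose a starred group has a nullable term $T$. Then $T$ consists of nullable groups only. Replace $T$ by all the terms of these groups, as separate alternatives, and delete the starred group if it has no term left.

This does not change the language, even if positions are regarded as distinct letters. So it preserves 1-unambiguity. It reduces the number of terms and increases neither size nor depth. We may therefore restrict attention to normal expressions. Their diagrams have no $\lambda$-cycles.

*Local conditions.* A normal expression is 1-unambiguous if and only if:

- (a) the terms of each union have pairwise disjoint first sets; and
- (b) $\mathrm{first}(L(X))\cap\mathrm{first}(K_{g'})=\emptyset$ for each nullable group $X$, where $g'$ is the gap behind $X$.

Condition (a) is clearly necessary. If (b) fails, the gap in front of $X$ has $\lambda$-paths to two equally labeled positions, one path staying inside $X$ and one passing through $g'$. The positions differ, since otherwise there would be a $\lambda$-cycle through $g'$. So (b) is necessary.

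Conversely, suppose some gap $g$ has $\lambda$-paths to two different, equally labeled positions. As there are no $\lambda$-cycles, we may choose $g$ so that none of its $\lambda$-successors has this property. Then $g$ has several outgoing arcs, so it lies in front of a group $X$ or is the start gap. Each of the two paths either stays within one term, or crosses $X$, which is then nullable, and continues from $g'$. By the choice of $g$, they neither stay in the same term nor both continue from $g'$. Hence (a) or (b) fails.

*Fragments.* A *fragment* of a residual $R$ of $L$ is a subset of $R$ that contains, for each letter $a$, either all or none of the words of $R$ beginning with $a$. There are at most $2^{m+1}n$ fragments altogether. Unions of fragments of the same residual are fragments.

In a 1-unambiguous expression for $L$, if $u$ leads to $g$, then $K_g$ is a fragment of $u^{-1}L$. Indeed, $K_g\subseteq u^{-1}L$, and (1) gives $a^{-1}K_g=(ua)^{-1}L$ for each $a\in\mathrm{first}(K_g)$.

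*The grammar.* We build factors, terms and expressions $Y$ together with a pair $(K,K')$ of fragments, by these rules.

- A letter $a$ gets $(aK',K')$, and the empty term gets $(K',K')$.
- Concatenation combines $(K,K')$ and $(K',K'')$ into $(K,K'')$.
- Union combines $(K_1,K')$ and $(K_2,K')$ into $(K_1\cup K_2,K')$.
- The group $(Y)$ keeps the pair of $Y$.
- If $Y$ is not nullable and has the pair $(K_1,K)$, where $K=K_1\cup K'$, then $(Y)^*$ gets $(K,K')$.

A rule is admitted only if all languages in it are fragments. This and the required equalities are tests for equivalence of DFAs. Each rule preserves the equation $K=L(Y)K'$, the last one by Arden's lemma. Consequently, if the whole expression gets $(L,\{\lambda\})$, it describes $L$, and each factor between gaps $g$ and $g'$ has the pair $(K_g,K_{g'})$. Conversely, by the previous paragraph, these pairs yield a derivation of every normal 1-unambiguous expression for $L$.

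Record with each pair the syntactic category, the first set, the nullability and the depth of $Y$. Then (a), (b) and the depth limit become side conditions on the rules. The result is a context-free grammar of size $2^{O(m)}(n+d)^{O(1)}$ that generates exactly the normal 1-unambiguous expressions for $L$ of depth at most $d$.

Knuth's algorithm [16] finds a cheapest derivation of a grammar with non-negative additive costs in polynomial time. We minimize the number of letters and, subject to that, the number of symbols. The resulting expression has no group without a letter and at most one empty term per union. If its size is at most $b$, it thus has $O((d+1)(b+1))$ symbols and can be written out. □

### 5.3. $\mathcal D_d$ is efficiently learnable from positive data

**Theorem 1** (*Main Theorem*). *Let $d\ge1$.*

1. *On every sample $S$, $\mathcal D_d$-`infer` outputs a 1-unambiguous expression of depth at most $d$ whose language contains $S$.*
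2. *The automaton in Step 1 is computed in time $(cm)^{d+1}\|S\|^{O(1)}$. The remaining steps take time $2^{O(m)}(d+\|S\|)^{O(1)}$.*
3. *Let $E$ be 1-unambiguous, of depth at most $d$ and size at most $s$, where $s\ge2$. Then $L(E)$ has a characteristic sample $\chi$ with*
$$\|\chi\|\le(cm)^{d+1}s^4\log s,$$
*and the expression learned from it is no larger than $E$.*

*In particular, $\mathcal D_d$ is identifiable in the limit from positive data.*

**Proof.** The first claim holds by construction. For the second, note that $P\subseteq\mathrm{Pref}(S)$. So $|P|$, $|C|$, $|Z|$, the lengths of tours and the number of states are all at most $\|S\|+1$. The bounds follow from Section 4.2 and Lemma 6.

For the third claim, run `explore` and `separate` on $L=L(E)$ itself, and let $P$ and $Z$ be the final sets. All words whose least completion is requested lie in $Q=(P\cup P\Sigma)Z$. Put
$$\chi=\{\,u\cdot\mathrm{lc}_L(u)\mid u\in Q\cap\mathrm{Pref}(L)\,\}.$$
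At most $s$ different letters occur in $L$, so $|\chi|\le|P|(s+1)(s+2)$. By Lemmas 4 and 5, each word of $\chi$ has length at most $4^ds+2s+2$. The bound on $|P|$ now gives the bound on $\|\chi\|$.

Let $\chi\subseteq S\subseteq L$ and $u\in Q$. If $u\notin\mathrm{Pref}(L)$, then $u\notin\mathrm{Pref}(S)$. Otherwise, $u^{-1}S$ is a subset of $u^{-1}L$ that contains its least word, so $\mathrm{lc}_S(u)=\mathrm{lc}_L(u)$. The runs on $S$ and on $L$ therefore coincide step by step. By Lemma 5, they return the same DFA for $L$.

The tours belong to $\chi$, and together they use every position of $E$. So the size of $E$ is at most $\|S\|$, and Step 2 succeeds. By Lemma 6, its output is no larger than $E$ and does not depend on $S$. □

The run on $L$ can also be viewed as a query algorithm.

**Corollary 1.** *A DFA for a target in $\mathcal D_d$ with an expression of size at most $s$, where $s\geq 2$, can be learned with $(cm)^{d+2}s^2\log s$ correction queries and no other information.*

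### 5.4. Limits of the result

**Theorem 2.** *Let $m\ge2$ and $d\ge1$. The language $\Sigma^{d+1}\in\mathcal D_d$ has an expression of size $(d+1)m$. For every learner that has characteristic samples for all of $\mathcal D_d$, the characteristic sample of $\Sigma^{d+1}$ contains all $m^{d+1}$ words.*

**Proof.** We argue as in [5, Theorem 3.2]. The language is a product of $d+1$ groups $(a_1|\cdots|a_m)$. Every non-empty subset of it lies in $\mathcal D_d$: write its prefix tree as an expression, choosing the $i$th letter at depth $i-1$.

Suppose the characteristic sample of $\Sigma^{d+1}$ misses a word $w$. Then $S=\Sigma^{d+1}\setminus\{w\}$ contains that sample, and it also contains its own characteristic sample. On input $S$, the learner would have to describe both $\Sigma^{d+1}$ and $S$. □

Neither restriction in Definition 1 can be dropped. Without 1-unambiguity, depth one already gives all finite languages together with $a^*$. For the depth, a sharper statement holds.

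**Theorem 3.** *Let $f:\mathbb N\to\mathbb N$ be non-decreasing. Consider the 1-unambiguous expressions whose depth is at most $f$ of their size. The class of their languages is identifiable from positive data if and only if $f$ is bounded.*

**Proof.** If $f$ is bounded, apply Theorem 1. Otherwise, the class contains $L=L(a^Na^*)$ for some $N\ge1$. Let $F=\{a^{n_1},\dots,a^{n_k}\}\subseteq L$, with $n_1<\dots<n_k$. For $t>n_k$, the expression
$$a^{n_1}(\lambda|a^{n_2-n_1}(\lambda|\cdots(\lambda|a^{t-n_k})\cdots))$$
is 1-unambiguous, has depth $k$ and size $t$, and describes $F\cup\{a^t\}$. It is admitted as soon as $f(t)\ge k$.

So every finite subset of $L$ lies in a member of the class that is properly contained in $L$. By Angluin's tell-tale condition [2], a class with such a member $L$ is not identifiable. □

## 6. Extensions to inputs outside the class

The learner for $\mathcal{SL}$ diverges on some regular languages [10, Example 7]. With a nesting limit, this does not happen.

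**Theorem 4.** *$\mathcal D_d$-`infer` converges on every text for every language $M\subseteq\Sigma^*$.*

**Proof.** By Lemma 2, `explore` and `separate` request only finitely many least completions when run on $M$. As in Theorem 1, the runs on all sufficiently long initial parts of the text coincide with this run. From then on, the outcome of Step 1 is fixed. As $S$ grows, the inclusion test and the size test in Step 2 each change their outcome at most once. □

The limit may be the trivial hypothesis $\Sigma^*$. If no time bound is required, one can converge to a best approximation instead.

A class has *finite elasticity* if there are no infinite sequences of words $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ with $\{w_0,\dots,w_{i-1}\}\subseteq L_i$ and $w_i\notin L_i$ for all $i\geq1$. This property is preserved by finite unions of classes, and by elementwise union, concatenation and star; see [17] and [1, Proposition 4]. Our treatment of unbounded products below resembles a result of Kanazawa quoted in [1, Corollary 1].

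**Lemma 7.** *For every $d\ge0$, the class $\mathcal D_d$ has finite elasticity.*

**Proof.** We use induction on $d$, and we delete groups without letters. Subexpressions of 1-unambiguous expressions are 1-unambiguous. So a factor describes a letter or, if $d>0$, a member of $\mathcal D_{d-1}$ or its star. Hence the languages of factors have finite elasticity.

Suppose the languages of terms admit sequences $w_i$ and $L_i$ as above. Every $L_i$ contains $w_0$, so its term has at most $|w_0|$ factors that are not nullable. In a run of consecutive nullable factors, the first sets are non-empty and pairwise disjoint, so the run has length at most $m$. The number of factors is therefore bounded independently of $i$. This contradicts the closure properties.

Finally, at most $m$ terms of a 1-unambiguous union contain a letter. So each member of $\mathcal D_d$ is a union of at most $m+1$ languages of terms. □

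**Theorem 5.** *For every $d\ge1$, there is a learner that converges, on every text for every language $M$, to an inclusion-minimal member of $\mathcal D_d$ containing $M$. It is consistent with the data, and it changes its hypothesis only when the data contradict it.*

**Proof.** At the first word, and whenever a word falls outside the current hypothesis, output a minimal member of $\mathcal D_d$ containing the set $S$ of words seen so far.

Such a member can be computed. Given any admissible expression whose language contains $S$, choose accepting paths for the words of $S$. Delete all terms these paths do not visit, and all starred groups left empty. The result is admissible, has size at most $\|S\|$, and describes a language between $S$ and the original one. So it suffices to compare the expressions of size at most $\|S\|$. Up to groups without letters and repeated empty terms, there are finitely many.

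Infinitely many changes of hypothesis would contradict Lemma 7. The last hypothesis contains $M$. It is minimal above a subset of $M$, and hence minimal above $M$. □

## 7. A possible application: content models in DTDs

The content model of an XML element is a 1-unambiguous expression, and documents supply only positive examples of it. A natural model for a chapter is
$$\texttt{title}\ (\texttt{para}\mid\texttt{figure caption})^*\ (\texttt{heading para}\ \texttt{para}^*)^*.$$
Its words have arbitrarily many blocks of equal letters, so its language is not in $\mathcal{SL}$. It lies in $\mathcal D_2$, and it stays there under any changes that keep the expression 1-unambiguous and of depth two.

By Theorem 1, the nesting limit that a user sets for readability can serve as the only bias of the learner. The guarantee applies once the characteristic sample is present. We make no claim that ordinary document collections contain it.

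## 8. Prospects and open questions

The classes $\mathcal D_d$ complement $\mathcal{SL}$. Each language of $\mathcal{SL}$ is 1-unambiguous [10], so each non-empty one lies in some $\mathcal D_d$. However, no identifiable class contains both $\mathcal{SL}$ and $\mathcal D_1$, because $ab(ab)^*$ describes the union of an increasing chain of finite languages from $\mathcal{SL}$.

Three questions remain open.

- The conversion in Lemma 6 is the only step that is exponential in $m$ for fixed $d$. Can it be made polynomial in $m$, perhaps at the price of a somewhat larger expression?
- Can the minimal hypotheses of Theorem 5 be found in polynomial time? This is possible for single-occurrence expressions [11], and it would give useful output on small samples.
- Our learner is set-driven and keeps its whole sample. Is there an iterative learner for $\mathcal D_d$, as there is for $\mathcal{SL}$?

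## References

[1] Y. Akama, Set systems: order types, continuous nondeterministic deformations, and quasi-orders, arXiv:1106.5294, 2011.

[2] D. Angluin, Inductive inference of formal languages from positive data, Information and Control 45 (1980) 117–135.

[3] D. Angluin, A note on the number of queries needed to identify regular languages, Information and Control 51 (1981) 76–87.

[4] L. Becerra-Bonache, A.H. Dediu, C. Tîrnăucă, Learning DFA from correction and equivalence queries, in: Grammatical Inference: Algorithms and Applications, ICGI, Springer, 2006.

[5] G.J. Bex, W. Gelade, F. Neven, S. Vansummeren, Learning deterministic regular expressions for the inference of schemas from XML data, ACM Transactions on the Web 4 (2010); arXiv:1004.2372.

[6] G.J. Bex, F. Neven, T. Schwentick, K. Tuyls, Inference of concise DTDs from XML data, in: Very Large Data Bases VLDB, 2006, pp. 115–126.

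[7] A. Brāzma, Efficient identification of regular expressions from representative examples, in: Computational Learning Theory COLT, 1993, pp. 236–242.

[8] A. Brüggemann-Klein, Regular expressions into finite automata, Theoretical Computer Science 120 (1993) 197–213.

[9] A. Brüggemann-Klein, D. Wood, One-unambiguous regular languages, Information and Computation 142 (1998) 182–206.

[10] H. Fernau, Algorithms for learning regular expressions from positive data, Information and Computation 207 (2009) 521–541.

[11] D.D. Freydenberger, T. Kötzing, Fast learning of restricted regular expressions and DTDs, Theory of Computing Systems 57 (2015) 1114–1158.

[12] E.M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[13] S.A. Goldman, H.D. Mathias, Teaching a smarter learner, Journal of Computer and System Sciences 52 (1996) 255–267.

[14] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Machine Learning 27 (1997) 125–138.

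[15] E.B. Kinber, On learning regular expressions and patterns via membership and correction queries, in: ICGI, volume 5278 of LNCS, Springer, 2008, pp. 125–138.

[16] D.E. Knuth, A generalization of Dijkstra's algorithm, Information Processing Letters 6 (1977) 1–5.

[17] T. Moriyama, M. Sato, Properties of language classes with finite elasticity, IEICE Transactions on Information and Systems E78-D (1995) 532–538.

[18] M. Naor, L.J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, in: Foundations of Computer Science FOCS, 1995, pp. 182–191.

[19] C. Tîrnăucă, T. Knuutila, Polynomial time algorithms for learning $k$-reversible languages and pattern languages with correction queries, in: Algorithmic Learning Theory ALT, Springer, 2007.

[20] C. Tîrnăucă, S. Kobayashi, A characterization of the language classes learnable with correction queries, in: Theory and Applications of Models of Computation TAMC, Springer, 2007.
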